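# AN ELEMENTARY PROOF OF YUKICH'S THEOREM ON THE EMPIRICAL CHARACTERISTIC FUNCTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Suppose that a law $P$ on $\mathbf R$ has a density $f$ for which $f(x)+f(-x)$ is nonincreasing for large $x$. Yukich showed that the normalized empirical characteristic function then converges weakly on $[-\frac12,\frac12]$ exactly when a bracketing entropy integral, or equivalently a tail integral, is finite. We give a short direct proof. Sufficiency comes from Khintchine's inequality, and necessity from one change of measure and a second moment. No bracketing central limit theorem, chaining argument, or regularity theorem for Gaussian processes is used.

Take independent real random variables $X,X_1,X_2,\dots$ with common law $P$, and put
$$c(t):=Ee^{itX},\qquad C_n(t):=n^{-1/2}\sum_{j=1}^n\bigl(e^{itX_j}-c(t)\bigr).$$
We view $C_n$ as a random element of the space $C(I)$ of continuous complex functions on $I:=[-\frac12,\frac12]$, whose supremum norm is written $\|\cdot\|$. In the terminology of [3], weak convergence of $C_n$ to a Gaussian process says that $\mathcal G:=\{x\mapsto e^{itx}:t\in I\}$ is a functional Donsker class for $P$.

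**DEFINITION.** For $\varepsilon>0$, let $N^B(\varepsilon)=N^B(\varepsilon,\mathcal G,P)$ be the least size of a family of real $P$-integrable functions with the following property. Each of the functions $\cos tx$ and $\sin tx$, $t\in I$, lies pointwise between two members $f_1\le f_2$ of the family with $\int(f_2-f_1)\,dP\le\varepsilon$. Such a pair is a *bracket*. Also let
$$M(\varepsilon):=\inf\{r\ge1:\Pr(|X|\ge r)\le\varepsilon^2\}.$$

The regularity hypothesis is

**(A)** $P$ has a density $f$, and $g(x):=f(x)+f(-x)$ is nonincreasing on $[x_0,\infty)$ for some $x_0>0$.

We prove the following two theorems of Yukich [13].

**THEOREM 1.** *Assume* (A). *Then $C_n$ converges weakly in $C(I)$ to a Gaussian process if and only if*
$$\int_0^1\bigl(\log N^B(\varepsilon^2)\bigr)^{1/2}\,d\varepsilon<\infty.\tag{1}$$

**THEOREM 2.** *Under* (A), *the same convergence holds if and only if*
$$\int_0^1\bigl(\log M(\varepsilon)\bigr)^{1/2}\,d\varepsilon<\infty.\tag{2}$$
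*The sufficiency of* (2) *does not require* (A).

The proof in [13] compares $M$ with covering and bracketing numbers, and leaves the probabilistic work to two theorems. Sufficiency is Dudley's bracketing central limit theorem [3, Theorem 6.2.1], which is proved by chaining. Necessity comes from Marcus's entropy criterion [10], which rests on Fernique's lower bound for stationary Gaussian processes [4]. Later work offers substitutes for both. A note in [13] points to the random entropy theorem of Giné and Zinn [5] for sufficiency. The Gaussian lower bound now has statistical proofs, due to Zadik [14] and to Pathak and Zhivotovskiy [11], by way of estimation error, mutual information and Liu's rate-distortion integral. These results are much more general than Theorems 1 and 2, and we need none of them. We work with a finite sample throughout.

Our starting point is to write (2) as a series. Put
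$$R_k:=\exp(4^k),\qquad B_0:=[-R_1,R_1],\qquad B_k:=\{x:R_k<|x|\le R_{k+1}\}\quad(k\ge1),$$
let $p_k:=P(B_k)$, and consider the condition
$$\sum_{k\ge0}2^k\sqrt{p_k}<\infty.\tag{3}$$
Both theorems follow at once from the three parts of the next statement.

**LEMMA.** (a) *For every $P$,* (3) *implies that $C_n$ converges weakly in $C(I)$ to a Gaussian process.*

(b) *Under* (A), *if the sequence $\|C_n\|$ is bounded in probability, and in particular if $C_n$ converges weakly, then* (3) *holds.*

(c) *For every $P$,* (2) *and* (3) *are equivalent. Under* (A), *so are* (1) *and* (2).

Several of the ideas have a history. Part (a) adapts the block method of Salem and Zygmund [12] and Kahane [6] for random Fourier series. The closest forerunner of (b) is Marcus's theorem [9] that an integral equivalent to (2) decides the continuity of a stationary Gaussian process whose spectral distribution is eventually concave. Our proof of (b) uses the second moment of an averaged likelihood ratio, a device from hypothesis testing associated with Le Cam and Ingster. Propositions 2.2 and 3.2 of [1] together show how it bounds Gaussian maxima from below. What we add is an explicit perturbation of $P$ which detects all the terms of (3) at once. Its covariance is at most logarithmic, as in the $L^2$ theory of Kahane's multiplicative chaos [7]. The two counting arguments in (c) are variants of those in [13].

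Besides the finite-dimensional central limit theorem and Prohorov's theorem, we use three textbook facts; see [8] for the first two and [2, Theorem 7.3] for the third. Here $\eta_j$ are independent symmetric signs, independent of everything else.

* *Symmetrization.* For independent bounded random elements $\xi_j$ of $C(I)$, we have $E\|\sum(\xi_j-E\xi_j)\|\le2E\|\sum\eta_j\xi_j\|$.
* *Khintchine's inequality.* For complex $z_j$ and even $q\ge2$, we have $E|\sum\eta_jz_j|^q\le(q\sum|z_j|^2)^{q/2}$.
* *Tightness.* Let $\omega(y,\delta):=\sup_{|s-t|\le\delta}|y(s)-y(t)|$. Random elements $Y_n$ of $C(I)$ with $Y_n(0)=0$ are tight if $\sup_nE\,\omega(Y_n,\delta)\to0$ as $\delta\to0$.

**PROOF OF LEMMA.** **(a)** Write $C_n=\sum_{k\ge0}D_{n,k}$, where
$$D_{n,k}(t):=n^{-1/2}\sum_{j=1}^n\Bigl(e^{itX_j}1_{B_k}(X_j)-\int_{B_k}e^{itx}\,dP\Bigr).$$
Fix $n$ and $k$, and put $q:=4^{k+1}$, so that $|x|\le e^q$ on $B_k$. Let
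$$Y(t):=n^{-1/2}\sum_{j=1}^n\eta_je^{itX_j}1_{B_k}(X_j),\qquad \sigma^2:=n^{-1}\sum_{j=1}^n1_{B_k}(X_j).$$
Given the sample, Khintchine's inequality bounds the $L^q$ norms of $Y(t)$ and $Y'(t)$ by $\sigma\sqrt q$ and $e^q\sigma\sqrt q$ respectively. Since $I$ has length one,
$$\|Y\|^q\le\int_I\bigl(|Y|^q+q|Y|^{q-1}|Y'|\bigr)\,dt.$$
Averaging over the signs and using Hölder's inequality, we get
$$E_\eta\|Y\|^q\le(1+qe^q)(\sigma\sqrt q)^q\le(e^2\sigma\sqrt q)^q.$$
As $E\sigma\le\sqrt{p_k}$, symmetrization gives
$$E\|D_{n,k}\|\le2e^2\sqrt{qp_k}\le30\cdot2^k\sqrt{p_k}.$$

On the other hand, $E|D_{n,k}'(t)|^2\le R_{k+1}^2p_k$, and $\omega(D_{n,k},\delta)^2\le\delta\int_I|D_{n,k}'|^2\,dt$ by the Cauchy–Schwarz inequality. Therefore
$$\sup_nE\,\omega(C_n,\delta)\le\sum_{k\ge0}\min\bigl(60\cdot2^k,\ \sqrt\delta\,R_{k+1}\bigr)\sqrt{p_k}.$$
By (3) and dominated convergence, the right side tends to $0$ with $\delta$. Since $C_n(0)=0$, the sequence $C_n$ is tight. Its finite-dimensional distributions have Gaussian limits, and (a) follows.

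**(b)** Condition (A) will be used only through the following estimate, in which $L:=\max(4,2x_0)$:
$$\Bigl|\int_{r<|x|\le r'}\cos ux\,dP\Bigr|\le\frac{L}{r|u|}\qquad(0<r<r'\le\infty,\ 0<|u|\le1).\tag{4}$$
For $r<2x_0$ the right side exceeds $1$. For $r\ge2x_0$, the second mean value theorem bounds the left side by $2g(r)/|u|$, and $rg(r)/2\le\int_{r/2}^rg\le1$. This proves (4).

The terms of (3) with $p_k<16^{-k}$ have a finite sum. So let $J$ be any finite set of indices $k\ge1$ with $p_k\ge16^{-k}$, and put
$$a(x):=\sum_{k\in J}\frac{2^{k-1}}{\sqrt{p_k}}\,1_{B_k}(x),\qquad S:=Ea(X)=\frac12\sum_{k\in J}2^k\sqrt{p_k}.$$
It suffices to bound $S$ independently of $J$.

We first estimate
$$\varphi(u):=E[a(X)\cos uX],\qquad\psi(u):=E[a(X)^2\cos uX]\qquad(0<|u|\le1).$$
On $B_k$ the function $a$ is constant and at most $8^k$. By (4), the blocks with $R_k>u^{-2}$ contribute to either function at most
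$$K:=L\sum_{k\ge1}64^kR_k^{-1/2}<\infty$$
in absolute value. When $|u|\ge\frac14$ there are no other blocks, since $R_1>16$. In general, each remaining block has $4^k\le2\log(1/|u|)$ and contributes at most $4^{k-1}$ to $\psi(u)$. Summing this geometric progression, we obtain
$$|\varphi(u)|,\,|\psi(u)|\le K\quad(\tfrac14\le|u|\le1),\qquad\psi(u)\le\tfrac23\log\frac1{|u|}+K\quad(0<|u|\le1).\tag{5}$$

Now fix $n\ge1$ with $\sqrt n\ge2\sup a$. For $t\in[\frac14,\frac12]$ define
$$h_t(x):=a(x)\cos tx-\varphi(t),\qquad Z_t:=\prod_{j=1}^n\bigl(1+n^{-1/2}h_t(X_j)\bigr).$$
Since $Eh_t(X)=0$ and $|h_t|\le\sqrt n$, the variable $Z_t$ is the density of a probability measure under which $X_1,\dots,X_n$ are independent with law $(1+n^{-1/2}h_t)\,dP$. Under that measure $\operatorname{Re}C_n(t)$, still defined with the original $c(t)$, has variance at most $1$ and mean
$$E[h_t(X)\cos tX]=\tfrac12S+\tfrac12\varphi(2t)-\varphi(t)\operatorname{Re}c(t)\ge\tfrac12S-2K.$$
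By Chebyshev's inequality, the event $H:=\{\|C_n\|\ge\frac12S-2K-2\}$ satisfies $E[Z_t1_H]\ge\frac34$. This event does not depend on $t$, so
$$E[Z1_H]\ge\tfrac34,\qquad\text{where }Z:=4\int_{1/4}^{1/2}Z_t\,dt.\tag{6}$$

For distinct $s,t\in[\frac14,\frac12]$, (5) gives
$$E[h_s(X)h_t(X)]=\tfrac12\psi(s-t)+\tfrac12\psi(s+t)-\varphi(s)\varphi(t)\le\tfrac13\log\frac1{|s-t|}+K+K^2.$$
By independence,
$$E[Z_sZ_t]=\bigl(1+n^{-1}E[h_s(X)h_t(X)]\bigr)^n\le e^{K+K^2}|s-t|^{-1/3},$$
the base of the power being nonnegative. The last bound is integrable in $(s,t)$. Hence $EZ^2\le K'$, where $K'$ depends only on $K$. From (6) and the Cauchy–Schwarz inequality,
$$\Pr\bigl(\|C_n\|\ge\tfrac12S-2K-2\bigr)\ge\frac9{16K'}.$$
By hypothesis there is a $\lambda$ such that $\Pr(\|C_m\|\ge\lambda)<9/(16K')$ for all $m$. It follows that $\frac12S<\lambda+2K+2$, whatever $J$ was. This proves (b).

**(c)** Let $T(r):=\Pr(|X|>r)$. For $r\ge1$ we have $M(\varepsilon)\le r$ if and only if $T(r)\le\varepsilon^2$. By Fubini's theorem, the integral in (2) therefore equals $\int_0^\infty T(e^{v^2})^{1/2}\,dv$. Since $T$ is monotone, this is finite exactly when $\sum_{k\ge1}2^kT(R_k)^{1/2}<\infty$. That condition is equivalent to (3), because
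$$\sqrt{p_k}\le T(R_k)^{1/2}\le\sum_{l\ge k}\sqrt{p_l}\qquad\text{and}\qquad\sum_{k=1}^l2^k\le2^{l+1}.$$

The integrands in (1) and (2) are monotone, and $(\log(1/\varepsilon))^{1/2}$ is integrable at $0$. So the equivalence of (1) and (2) follows from
$$N^B(6\varepsilon^2)\le4\varepsilon^{-2}M(\varepsilon),\qquad M(2\varepsilon)\le L\varepsilon^{-2}N^B(\varepsilon^2)^4\qquad(0<\varepsilon\le1).\tag{7}$$

For the first inequality, put $\delta:=\varepsilon^2/M(\varepsilon)\le1$ and $w(x):=\min(2,\delta|x|)$. Then
$$\int w\,dP\le\delta M(\varepsilon)+2T(M(\varepsilon))\le3\varepsilon^2.$$
Cover $I$ by at most $1/\delta$ intervals $[s-\delta,s+\delta]$. For $t$ in such an interval, the four functions $\cos sx\pm w(x)$ and $\sin sx\pm w(x)$ provide brackets for $\cos tx$ and $\sin tx$, as required.

For the second, put $N:=N^B(\varepsilon^2)$. A family of $N$ functions forms at most $N^2$ brackets. Hence, among the $N^4+1$ points dividing $I$ into equal parts, there are two, $s<t$, whose cosines share a bracket and whose sines share a bracket. Let $u:=t-s\in[N^{-4},1]$ and $r:=LN^4/\varepsilon^2$. By (4),
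$$2\varepsilon^2\ge E|e^{itX}-e^{isX}|\ge\int_{|x|>r}(1-\cos ux)\,dP\ge T(r)-\frac L{ru}\ge T(r)-\varepsilon^2.$$
Thus $T(r)\le(2\varepsilon)^2$, that is, $M(2\varepsilon)\le r$. This proves (7). Q.E.D.
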